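\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Limits of a Single Anonymous Message: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{shuffled} model of differential privacy, the users' messages reach the analyzer in random order. Ghazi, Golowich, Kumar, Pagh, and Velingker (Eurocrypt 2021) showed that if each of $n$ users sends one message, then the optimal error for \emph{frequency estimation} over $B$ items is $\tilde\Theta(\min(\sqrt[4]{n},\sqrt B))$. We give a short, self-contained proof of their theorem. The lower bound, which is the hard direction, takes two steps:
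\begin{itemize}
\item Accuracy lets one decode a user's input from her message whenever the input is known to lie in a short list. This follows from the size of the central binomial coefficient.
\item Privacy forbids good decoders for a list of length $2$ and a list of length $\min(\sqrt n,B)$ to exist together. This follows directly from the definition.
\end{itemize}
The argument uses no information theory. It also removes the logarithmic losses from the lower bound, and it allows the privacy parameter $\delta$ to be a small constant instead of $O(1/n)$.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06,DKM06} limits what a computation may reveal about any one participant. Its cost in accuracy depends on whom the participants trust. A curator who sees the raw data of $n$ users can publish a count with constant error. In the \emph{local} model, where each message must be private on its own, the error is of order $\sqrt n$~\cite{BNO08,CSS12}.

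\paragraph{Shuffled Privacy Model.}
The shuffled model~\cite{BEM17,EFM19,CSU19} lies between these two. Users randomize their own data, and a trusted channel hides who sent which message. Ghazi, Golowich, Kumar, Pagh, and Velingker~\cite{GGK21} found that the number of messages per user matters greatly here. With several messages, histograms can be computed with polylogarithmic error and communication. With one message, polynomial error is unavoidable, however long the message is. This paper gives a simple proof of the second statement and of its tightness.

\subsection{Results}

In \emph{frequency estimation}, every user holds an item of $[B]=\{1,\dots,B\}$, and the analyzer estimates how many users hold each item. The error is the largest deviation over the $B$ items. In this introduction $\ep$ is a constant, $\delta$ is inverse polynomial in $n$, and tildes hide powers of $\log n$ and $\log B$.

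\begin{theorem}[\cite{GGK21}; informal version of Theorems~\ref{thm:lb} \& \ref{thm:ub}]\label{thm:main}
The least error with which an $(\ep,\delta)$-DP single-message shuffled protocol can estimate frequencies is $\tilde\Theta(\min(\sqrt[4]{n},\sqrt B))$.
\end{theorem}

The formal lower bound of~\cite[Theorem 3.1]{GGK21} has three regimes. We recover the first and slightly strengthen the other two; see Table~\ref{tab:results}. We also prove the upper bound in full. The results of~\cite{GGK21} on selection and on multi-message protocols are separate theorems, which we do not revisit.

\begin{table}[h]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Regime} & \textbf{Range of $n$} & \textbf{\cite{GGK21}, for $\delta<c/n$} & \textbf{Theorem~\ref{thm:lb}}\\
\hline\hline
Small-sample & $\frac{\log B}{c\log\log B}$ to $\log^2B\,\log\log B$ & $\log B/\log\log B$ & the same\\
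\hline
Intermediate-sample & $\log^2B\,\log\log B$ to $B^2/\log B$ & $\sqrt[4]{n/\log n}$ & $\sqrt[4]{n}$, for $\delta\le c$\\
\hline
Large-sample & above $B^2/\log B$ & $\sqrt{B/\log B}$ & $\sqrt B$, for $\delta\le c$\\
\hline
\end{tabular}
\caption{Lower bounds on the error in the counts, up to constant factors. Here $c>0$ is a small constant.}
\label{tab:results}
\end{table}

\subsection{Overview of Single-Message Lower Bounds}

Write $P_v$ for the distribution of the message of a user who holds $v$, and $t$ for the error. Like Ghazi et al., we start from an observation of Cheu et al.~\cite{CSU19}: shuffled privacy implies $P_u(E)\le L\,P_v(E)+\delta$ for all items $u,v$ and all sets $E$ of messages, where $L=e^\ep n$.

\paragraph{The Previous Approach.}
Ghazi et al.\ plant a slightly popular item among uniform inputs and apply Fano's inequality. They observe that the mutual information bound they need is false for general private randomizers, so accuracy must be used a second time. They use it to show that each $P_v$ is nearly disjoint from the average message distribution. That step compares histograms of mixtures and invokes a binomial approximation theorem. The information bound then comes from a double counting argument over the levels of the likelihood ratio and a dyadic summation. A further reduction handles large $n$.

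\paragraph{Decoding at Two Scales.}
We keep their idea of using accuracy twice, but both uses are now instances of one lemma. Let $\eta=(2t+1)^2/n$. For every $k\le B$, there are disjoint sets $D_1,\dots,D_k$ of messages with
\[
P_v(D_v)\ge 1-k\eta\qquad\text{for all } v\in[k].
\]
To see why, draw the inputs uniformly from $[k]$. A user whose message leaves it unclear whether she holds $v$ adds a coin toss to the count of $v$. Error $t$ leaves room for only about $t^2$ such users, whereas about $n/k$ users hold $v$.

The case $k=2$ splits the message space into a part that is rare under $P_2$ and a part that is rare under $P_1$. We compare $P_v$ with $P_2$ on the first part and with $P_1$ on the second. Up to $2\delta$, this bounds all the $P_v$ by one measure of total mass at most $4L\eta$. That measure must give mass about $1$ to each of the disjoint sets $D_v$, and so
\[
1-2\delta\le\eta\,(k+4L/k).
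\]
The choice $k\approx\min(\sqrt n,B)$ gives $t\gtrsim\sqrt k$.

\paragraph{Tightness of Lower Bounds.}
As in~\cite{GGK21}, the matching protocols are shuffled versions of RAPPOR~\cite{EPK14} and of randomized response~\cite{War65}. We claim no novelty for this direction.

\subsection{Related Work}

\paragraph{Shuffled Privacy Model.}
Balle et al.~\cite{BBGN19} proved a single-message lower bound for real summation by studying the posterior of independent inputs. Asi et al.~\cite{AFN24} proved lower bounds for vector summation by turning an accurate protocol into a reconstruction attack on one user. Bounding all message distributions by one measure is the idea behind the dominated protocols of Chen et al.~\cite{CGKM21}. Privacy amplification by shuffling is due to Erlingsson et al.~\cite{EFM19}. Our proof of it combines the likelihood ratio formula of~\cite{BBGN19} with the clones of Feldman, McMillan, and Talwar~\cite{FMT21}.

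\paragraph{Private Counting.}
Anti-concentration of a sum given the transcript is a standard route to local lower bounds; see~\cite{BNO08,CSS12,Vad17}. The case $k=2$ of our decoding lemma is essentially known~\cite[Lemma 3]{CSS12}, \cite[Lemma 3.15]{GGK21}, \cite[Appendix D]{GKMP20}. Shvets~\cite[Lemma 5.1]{Shv26} records a squared-error counterpart for binary inputs with an arbitrary prior. Our contribution is to apply the lemma at two list lengths and to join the two by one privacy inequality.

\paragraph{Private Frequency Estimation.}
Local lower bounds for high privacy go back to~\cite{BS15,DJW18}. For a large local parameter $\ep_L$, Huang et al.~\cite{HQYC21} and Canonne and Gentle~\cite{CG24} prove lower bounds of order $\sqrt{n}\,e^{-\ep_L/2}$, up to logarithmic terms. These are at most polylogarithmic when $e^{\ep_L}\approx n$, so they do not yield Theorem~\ref{thm:main}.\footnote{Theorem 5 in the September 2024 version of~\cite{CG24} states a single-message upper bound with polylogarithmic error. Read as a guarantee for every dataset, it is incompatible with the lower bound of~\cite{GGK21} reproved here. We do not use it.} Later work on shuffled histograms, such as~\cite{LWY22}, quotes the lower bound from~\cite{GGK21}, and we know of no other proof of it. Our treatment of the small-sample regime is a standard packing argument in the style of Hardt and Talwar~\cite{HT10}.

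\subsection{Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:bounds} states the formal results and proves the lower bounds. Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{apx:ub} proves the upper bound.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Throughout, $B\ge2$. A \emph{dataset} is a tuple $X=(x_1,\dots,x_n)\in[B]^n$, and $h_j(X)$ is the number of its entries equal to $j$. Two datasets are \emph{neighbors} if they differ in at most one entry. We write $\log$ for the binary logarithm, $e_j$ for the $j$th unit vector, and $\Bin(n,p)$ for the binomial distribution.

\subsection{Differential Privacy}

\begin{defn}[Differential privacy~\cite{DMNS06,DKM06}]
A randomized map $\mathcal M$ on datasets is \emph{$(\ep,\delta)$-DP} if $\p[\mathcal M(X)\in E]\le e^\ep\,\p[\mathcal M(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.
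\end{defn}

This inequality is preserved if the output is processed further using independent randomness.

\subsection{Shuffled Model}

A \emph{single-message shuffled protocol} $\Pi=(R,S,A)$ works as follows. Each user $i$ independently applies a \emph{randomizer} $R$ to $x_i$ and obtains a message in a finite set $\MZ$. The \emph{shuffler} $S$ puts the $n$ messages in uniformly random order. The \emph{analyzer} $A$, which may be randomized, maps this list to an output $\Pi(X)\in[0,1]^B$. A \emph{local protocol} $\Pi=(R,A)$ omits the shuffler. In both cases $P_v$ denotes the distribution of $R(v)$.

\begin{defn}[Shuffled and local privacy]
A shuffled protocol is \emph{$(\ep,\delta)$-DP} if the map $X\mapsto S(R(x_1),\dots,R(x_n))$ is. A local protocol, or its randomizer, is \emph{$(\ep_L,\delta_L)$-locally DP} if
\begin{equation}\label{eq:ldp}
P_u(E)\le e^{\ep_L}P_v(E)+\delta_L\qquad\text{for all } u,v\in[B] \text{ and } E\subseteq\MZ.
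\end{equation}
\end{defn}

\section{Single-Message Lower and Upper Bounds}\label{sec:bounds}

We measure accuracy as in~\cite{GGK21}.

\begin{defn}[$(\alpha,\beta)$-accuracy]
A protocol $\Pi$ is \emph{$(\alpha,\beta)$-accurate} if, on every dataset $X$, with probability at least $1-\beta$ we have $|\Pi(X)_j-h_j(X)/n|\le\alpha$ for all $j\in[B]$. We write $t=\alpha n$ for the error in the counts.
\end{defn}

\begin{theorem}[Lower bound for single-message protocols]\label{thm:lb}
For every $\ep>0$ there is $c>0$ with the following property. Let $n\ge1/c$, and let $\Pi$ be an $(\ep,\delta)$-DP, $(\alpha,1/4)$-accurate single-message shuffled protocol. Then
\begin{align}
\alpha n&\ge c\,\frac{\log B}{\log\log B} &&\text{if } \delta\le \frac cn \text{ and } \frac{\log B}{\log\log B}\le n\le\log^2B\,\log\log B,\label{eq:small}\\
\alpha n&\ge c\,\min\{\sqrt[4]{n},\sqrt B\} &&\text{if } \delta\le c.\label{eq:large}
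\end{align}
\end{theorem}

The constant for a given $\ep$ also serves for all smaller $\ep$. Inequality~\eqref{eq:large} covers both the intermediate-sample and the large-sample regime. The proof of~\eqref{eq:small} also recovers the following consequence from~\cite{GGK21}.

\begin{corollary}[Lower bound for constant error]\label{cor:const}
A $(1,1/(4n))$-DP, $(1/10,1/10)$-accurate single-message shuffled protocol needs $n=\Omega(\log B/\log\log B)$ users.
\end{corollary}

We derive both statements from explicit bounds in the local model.

\begin{theorem}[Lower bound for local protocols]\label{thm:local}
Every $(\ep_L,\delta_L)$-locally DP, $(\alpha,1/4)$-accurate protocol satisfies
\begin{align}
(2\alpha n+1)\,\ep_L&\ge\ln(B/2) &&\text{if } \alpha<1/2 \text{ and } \delta_L\le1/(4n),\label{eq:local-small}\\
(2\alpha n+1)^2&\ge\frac{(1-2\delta_L)\,n}{k+4e^{\ep_L}/k} &&\text{for every } k\in[B].\label{eq:local-large}
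\end{align}
\end{theorem}

The next theorem supplies the other direction of Theorem~\ref{thm:main}.

\begin{theorem}[Upper bound for single-message protocols]\label{thm:ub}
Let $0<\ep\le1$, $0<\delta<1$, and $\lambda=20\ln(2/\delta)/\ep^2$. There are $(\ep,\delta)$-DP single-message shuffled protocols whose expected error $\E\max_j|n\Pi(X)_j-h_j(X)|$ is, on every dataset $X$,
\begin{align}
&O\big(\sqrt[4]{n\lambda}\,\sqrt{\log B}+\log B\big) &&\text{if } n\ge9\lambda,\label{eq:ub1}\\
&O\big(\sqrt{B\lambda}\big) &&\text{if } n\ge2B\lambda.\label{eq:ub2}
\end{align}
\end{theorem}

In the setting of Theorem~\ref{thm:main} we have $\lambda=O(\log n)$. For large $n$ we may therefore use~\eqref{eq:ub1} when $n\le B^2$ and~\eqref{eq:ub2} when $n>B^2$. By Markov's inequality, the error is at most four times its expectation with probability at least $3/4$. Together with~\eqref{eq:large}, this gives Theorem~\ref{thm:main}.

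\subsection{Preliminaries for Lower Bounds}

\begin{lemma}[Cheu et al.~\cite{CSU19}]\label{lem:local}
If a single-message shuffled protocol $(R,S,A)$ is $(\ep,\delta)$-DP, then the local protocol $(R,A\circ S)$, which has the same output, is $(\ep+\ln n,\delta)$-locally DP.
\end{lemma}

\begin{proof}
Consider the event that some message lies in $E$. It has probability at least $P_u(E)$ on the dataset $(u,v,\dots,v)$, and at most $nP_v(E)$ on its neighbor $(v,\dots,v)$. Hence $P_u(E)\le e^\ep nP_v(E)+\delta$.
\end{proof}

\begin{fact}[Binomial estimates]\label{fact:bin}
(i) No value of $\Bin(m,1/2)$ has probability above $1/\sqrt{m+1}$. (ii) If $K\sim\Bin(n,p)$ with $p>0$, then $\E[1/(K+1)]\le1/(np)$.
\end{fact}

\begin{proof}
(i) With $r=\lceil m/2\rceil$, the largest probability is $\prod_{i=1}^r\frac{2i-1}{2i}$. Its square is at most $\prod_{i=1}^r\frac{2i-1}{2i+1}=\frac1{2r+1}$. (ii) The expectation equals $\int_0^1\E[s^K]\,ds=\int_0^1(1-p+ps)^n\,ds\le\frac1{(n+1)p}$.
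\end{proof}

\subsection{Small-Sample Regime}

\begin{proof}[Proof of~\eqref{eq:local-small}]
Let $L=e^{\ep_L}$ and $m=\lfloor2t\rfloor+1$. Since $\alpha<1/2$, we have $m\le n$. For $v\in[B]$, let $X^v$ be the dataset in which the first $m$ users hold $v$ and the others hold $1$. Let $E_v$ be the set of outputs that have error at most $\alpha$ on $X^v$. Any two of these datasets differ by $m>2t$ in some count, so the sets $E_v$ are disjoint.

Applying~\eqref{eq:ldp} to $\{z:P_v(z)>LP_1(z)\}$ shows that the pointwise minimum $Q=\min(P_v,LP_1)$ has mass at least $1-\delta_L$. Thus $P_v^{\otimes m}$ is the sum of $Q^{\otimes m}\le L^mP_1^{\otimes m}$ and a nonnegative measure of mass at most $m\delta_L\le1/4$. The other users and the analyzer behave in the same way on $X^v$ and $X^1$, so
\[
3/4\le\p[\Pi(X^v)\in E_v]\le L^m\,\p[\Pi(X^1)\in E_v]+1/4.
\]
Summing over $v$ gives $B/2\le L^m\le L^{2t+1}$.
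\end{proof}

\begin{proof}[Proof of~\eqref{eq:small} and Corollary~\ref{cor:const}]
If $\alpha\ge1/2$, then~\eqref{eq:small} follows from the assumed lower bound on $n$. Otherwise, for $\delta\le1/(4n)$, Lemma~\ref{lem:local} and~\eqref{eq:local-small} give
\[
(2t+1)(\ep+\ln n)\ge\ln(B/2).
\]
Setting $t=n/10$ and $\ep=1$ proves the corollary. In the range of~\eqref{eq:small} we have $\ln n=O(\log\log B)$, so $2t+1=\Omega(\log B/\log\log B)$. For small $c$, the inequalities $1/c\le n\le\log^3B$ make $B$ large enough to absorb the additive $1$.
\end{proof}

\subsection{Intermediate-Sample and Large-Sample Regimes}

Accuracy enters only through the next lemma, which does not assume privacy. We prove it in Section~\ref{sec:decode}.

\begin{lemma}[Decoding a single message]\label{lem:decode}
Let $(R,A)$ be an $(\alpha,1/4)$-accurate local protocol, and let $\eta=(2\alpha n+1)^2/n$. For every $k\in[B]$, there are disjoint sets $D_1,\dots,D_k\subseteq\MZ$ such that $P_v(D_v)\ge1-k\eta$ for all $v\in[k]$.
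\end{lemma}

\begin{proof}[Proof of~\eqref{eq:local-large}]
Apply Lemma~\ref{lem:decode} with $2$ in place of $k$, and let $T$ be the first of the two sets. Then
\begin{equation}\label{eq:T}
P_2(T)\le2\eta\qquad\text{and}\qquad P_1(\MZ\setminus T)\le2\eta.
\end{equation}
Apply the lemma again, now with $k$, to obtain $D_1,\dots,D_k$. For each $v\in[k]$, privacy gives
\[
1-k\eta\;\le\;P_v(D_v\cap T)+P_v(D_v\setminus T)\;\le\;e^{\ep_L}\big(P_2(D_v\cap T)+P_1(D_v\setminus T)\big)+2\delta_L.
\]
Average over $v\in[k]$. Since the sets $D_v$ are disjoint, \eqref{eq:T} yields
\[
1-k\eta\;\le\;4\eta\,e^{\ep_L}/k+2\delta_L,
\]
which rearranges to~\eqref{eq:local-large}.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:large}]
By Lemma~\ref{lem:local}, we may apply~\eqref{eq:local-large} with $e^{\ep_L}=e^\ep n$ and $\delta_L=\delta$. Take $k=\min\{\lfloor\sqrt n\rfloor,B\}$. Then $k\le n/k$, so
\begin{equation}\label{eq:explicit}
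(2t+1)^2\;\ge\;\frac{1-2\delta}{1+4e^\ep}\,\min\{\lfloor\sqrt n\rfloor,B\}.
\end{equation}
If $t\ge1/2$, then $4t\ge2t+1$, and~\eqref{eq:large} follows.

It remains to exclude $t<1/2$, which we do by a test of the kind used in~\cite[Appendix D]{GKMP20}. In this case both probabilities in~\eqref{eq:T} are at most $8/n$. Consider the event that no message lies in $T$. On the dataset $(2,\dots,2)$ it has probability at least $(1-8/n)^n\ge2^{-16}$, provided $n\ge16$. On $(1,2,\dots,2)$ it has probability at most $8/n$. Shuffled privacy now gives $2^{-16}\le8e^\ep/n+\delta\le(8e^\ep+1)c$, which is false for small $c$.
\end{proof}

\begin{remark}
The large-sample bound in~\cite[Lemma 3.19]{GGK21} is obtained by letting the analyzer simulate all but $n_0\approx B^2/\log B$ users and applying the shuffled lower bound for $n_0$ users. That step needs further justification, because privacy of $n$ shuffled messages does not imply privacy of $n_0$ of them. For example, randomized response tuned for a very large $n$ will most likely leave $n_0$ inputs unchanged. The proof above never changes the number of users.
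\end{remark}

\subsection{Proof of Lemma~\ref{lem:decode}}\label{sec:decode}

\begin{proof}
Let $x_1,\dots,x_n$ be independent and uniform on $[k]$, and let $Z_i=R(x_i)$. Define
\[
\pi_v(z)=\p[x_1=v\mid Z_1=z],\qquad D_v=\{z:\pi_v(z)>1/2\},
\]
with $\pi_v(z)=0$ if $z$ has probability zero. The sets $D_v$ are disjoint because $\sum_v\pi_v(z)\le1$. Fix $v\in[k]$, and put $r(z)=\min\{\pi_v(z),1-\pi_v(z)\}$ and $\rho=\E[r(Z_1)]$. Since $\pi_v=r$ outside $D_v$,
\[
\frac{1-P_v(D_v)}{k}=\p[x_1=v,\ Z_1\notin D_v]=\E\big[\pi_v(Z_1)\,\One[Z_1\notin D_v]\big]\le\rho.
\]
It therefore suffices to prove $\rho\le\eta$, and we may assume $\rho>0$.

The count of $v$ is the sum of the bits $b_i=\One[x_i=v]$. Given all the messages, these bits are independent of each other and of the analyzer's output, and $b_i$ has mean $\pi_v(Z_i)$. So we can sample the output and the bits, with the correct joint distribution, in the following order.
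\begin{enumerate}
\item Draw $Z_1,\dots,Z_n$ and run the analyzer.
\item Mark each user $i$ independently with probability $2r(Z_i)$. If $i$ is unmarked, set $b_i=\One[Z_i\in D_v]$.
\item For each marked user $i$, let $b_i$ be a fresh fair coin.
\end{enumerate}
Indeed, given $Z_i$, the bit $b_i$ then takes its less likely value with probability $r(Z_i)$, as it should.

The number $K$ of marked users has distribution $\Bin(n,2\rho)$. After step 2 the estimate of the count is fixed, and at most $2t+1$ integers lie within distance $t$ of it. By Fact~\ref{fact:bin}(i), step 3 makes $\sum_ib_i$ equal to any given one of them with probability at most $1/\sqrt{K+1}$. Accuracy, Jensen's inequality, and Fact~\ref{fact:bin}(ii) now give
\[
\frac34\;\le\;\E\left[\frac{2t+1}{\sqrt{K+1}}\right]\;\le\;(2t+1)\sqrt{\E\left[\frac1{K+1}\right]}\;\le\;\frac{2t+1}{\sqrt{2\rho n}}.
\]
Hence $\rho\le\frac89(2t+1)^2/n\le\eta$.
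\end{proof}

This completes the proofs of Theorems~\ref{thm:lb} and~\ref{thm:local}.

\section{Conclusion and Open Problems}\label{sec:conclusion}

The polynomial lower bound for single-message frequency estimation comes down to decoding one message at two list lengths. Lemma~\ref{lem:decode} looks at one count at a time. Consequently, \eqref{eq:large} and~\eqref{eq:local-large} hold even if each estimate is only required to be accurate with probability $3/4$ on its own.

For fixed $\ep$, fixed small $\delta>0$, and large $n\ge B^2$, the bounds above determine the optimal error to be $\Theta(\sqrt B)$. They do not determine its exact dependence on $\ep$ and $\delta$ as these tend to zero. Nor do they show how much of the factor $\sqrt{\log B}$ in~\eqref{eq:ub1} is necessary, a question that calls for an argument using many counts at once.

\appendix

\section{Proof of Theorem~\ref{thm:ub}}\label{apx:ub}

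Set $L=n/\lambda$. The following lemma is a form of the amplification theorem of~\cite{FMT21}. We prove it from Hoeffding's inequality~\cite{Hoe63}: the average of $m$ independent $[0,2]$-valued variables exceeds its mean by more than $a>0$ with probability at most $e^{-ma^2/2}$.

\begin{lemma}[Amplification by shuffling]\label{lem:amp}
If $L>1$ and $R$ is $(\ln L,0)$-locally DP, then every $n$-user shuffled protocol with randomizer $R$ is $(\ep,\delta)$-DP.
\end{lemma}

\begin{proof}
Consider two neighbors in which user $1$ holds $u$ and $u'$, respectively, and let $M=(P_u+P_{u'})/2$. Every $P_w$ is at least $M/L$ pointwise. So each other user may be viewed as drawing from $M$ with probability $1/L$, in which case we call her a \emph{clone}, and from a residual distribution otherwise. Condition on the set of clones and on the messages drawn from the residual distributions. These have the same distribution on both datasets.

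Let $z_1,\dots,z_m$ be the messages of user $1$ and the clones, in random order. The shuffler's output is a post-processing of this list. With respect to $M^{\otimes m}$, the list has density
\[
F=\frac1m\sum_{i=1}^m\frac{P_u(z_i)}{M(z_i)}
\]
on the first dataset and density $2-F$ on the second. Under $M^{\otimes m}$ the summands are independent, lie in $[0,2]$, and have mean $1$. If $F\le1+\ep/3$, then $F\le(1+\ep)(2-F)\le e^\ep(2-F)$. Hence the conditional privacy inequality holds with additive term
\[
2\,\p_{M^{\otimes m}}[F>1+\ep/3]\le2e^{-m\ep^2/18}.
\]
Now remove the conditioning. The variable $m$ is distributed as $1+\Bin(n-1,1/L)$, which stochastically dominates $\Bin(n,1/L)$. Since $1-e^{-\ep^2/18}\ge\ep^2/20$, the additive term averages to at most $2(1-\ep^2/(20L))^n\le2e^{-\lambda\ep^2/20}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Lemma~\ref{lem:amp}, it suffices to give $(\ln L,0)$-locally DP randomizers, together with estimates of the counts that ignore the order of the messages. The analyzer divides these estimates by $n$ and clips them to $[0,1]$; clipping cannot increase the error.

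\medskip\noindent
\textbf{Case 1: $n\ge9\lambda$ (RAPPOR).} A user holding $v$ sends $e_v$ with each bit flipped independently with probability $p=1/(1+\sqrt L)\le1/4$. Two unit vectors differ in two bits, so all likelihood ratios are at most $((1-p)/p)^2=L$. Let $N$ be the sum of the messages, and let $Y=N-\E N$. The estimate $(N_j-np)/(1-2p)$ is unbiased for $h_j(X)$, so its error is at most $2|Y_j|$.

Each $Y_j$ is a sum of $n$ independent centered variables in $[-1,1]$, each of variance at most $p$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\pm sY_j}\le e^{s^2np}$ for $0<s\le1$. By Jensen's inequality,
\[
\E\max_j|Y_j|\;\le\;\frac1s\ln\sum_{j\in[B]}\E\big[e^{sY_j}+e^{-sY_j}\big]\;\le\;\frac{\ln(2B)}s+snp.
\]
Choosing $s=\min\{1,\sqrt{\ln(2B)/(np)}\}$ and using $np\le\sqrt{n\lambda}$ gives~\eqref{eq:ub1}.

\medskip\noindent
\textbf{Case 2: $n\ge2B\lambda$ (randomized response).} With probability $\gamma=B/L\le1/2$, the message $Z_i$ is uniform on $[B]$; otherwise $Z_i=x_i$. Every message has probability at least $1/L$ on every input, so all likelihood ratios are at most $L$. Let $N=\sum_ie_{Z_i}$ and $Y=N-\E N$. The estimate $(N_j-\lambda)/(1-\gamma)$ is unbiased for $h_j(X)$, so its error is again at most $2|Y_j|$. By independence,
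\[
\Big(\E\max_j|Y_j|\Big)^2\le\E\|Y\|_2^2=\sum_i\E\|e_{Z_i}-\E e_{Z_i}\|_2^2\le\sum_i\E\|e_{Z_i}-e_{x_i}\|_2^2\le2n\gamma=2B\lambda,
\]
which gives~\eqref{eq:ub2}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ub} contains the three bounds of~\cite[Theorem 3.4]{GGK21}. The hypotheses there are $\delta=n^{-O(1)}$ and $\ep=\omega(\ln^2n/\sqrt{\min\{B,n\}})$, so $\lambda=O(\ep^{-2}\log n)=o(\min\{B,n\})$. If $n>B^2$, then~\eqref{eq:ub2} gives error $O(\sqrt{B\log n}/\ep)$. If $n\le\ep^2\log^2B/(\log\log B)^3$, then $n\lambda=O(\log^2B)$, and~\eqref{eq:ub1} gives $O(\log B)$. In the remaining range, $\ep^2\ge1/n$ forces $\log\log B=O(\log n)$. Thus $\ep^2\log^2B=O(n\log^3n)$, and~\eqref{eq:ub1} gives $O\big((n\log^3n)^{1/4}\sqrt{(\log B)/\ep}\big)$.
\end{remark}

\end{document}
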